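# Optimal Sample Complexity of Fine-Grained Change Point Detection in Well-Conditioned Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained change point detection asks when each individual topic of a text stream changes its word distribution. We determine how much text this requires. Suppose each of $T$ periods contains $n$ words, in documents of length $N\ge2$, over a vocabulary of size $V$. Assume that there are at most $K$ topics per period and that the topics and their proportions are well conditioned. Assume also that a topic which ends is at $\ell_1$ distance at least $\varepsilon$ from the span of its companions and the topics that follow it. We show that order

$$\frac{V}{\sqrt N}+\frac{V^{2/3}\ell^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{V\ell}+\ell}{\varepsilon^{2}},\qquad \ell=\log(T/\delta),$$

words per period suffice to recover the lifetime of every topic exactly, with probability $1-\delta$. For fixed $K\ge3$ and small $\varepsilon$ and $\delta$, this order is also necessary. The constants depend only on $K$ and the conditioning. The estimator runs in polynomial time, needs no anchor words, and allows arbitrary word frequencies and arbitrary drift in topic proportions. Estimating one topic to accuracy $\varepsilon$ takes order $V/\varepsilon^2$ words. Hence the change points of individual topics can be found from corpora far too small to estimate those topics.

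**Keywords:** Change Point Detection, Distribution Testing, Fine-Grained, Sample Complexity, Topic Models

## 1. Introduction

A text stream can change because its topics are discussed in new proportions, or because a topic acquires a new meaning. In the second case, an analyst wants more than the date of the change. It also matters how many topics changed, and whether a topic that changes today is the one that changed last month. Wang et al. (2025) call this task *fine-grained* change point detection.

Existing methods are of two kinds. Two-stage methods estimate the topics and then compare the estimates over time (Bruggermann et al., 2016; Wang and Goutte, 2018). Unified methods infer topics and change points together (Lu et al., 2022). Wang et al. (2025) argue that the first approach loses information, and propose the unified model TOPIC-PYP, in which each topic has its own change points. Their consistency statement for the change points keeps the vocabulary and the time span fixed, and gives no rate. It leaves open how much text the task needs, and whether accurate topic estimates are needed at all.

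In this work, we answer both questions for a bounded number of topics, under the conditioning and separation assumptions of Section 3.1. In the notation of the abstract, define

$$n_*=\frac{V}{\sqrt N}+\frac{V^{2/3}\ell^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{V\ell}+\ell}{\varepsilon^{2}}. \tag{1}$$

Theorem 1 gives a polynomial-time estimator that recovers all topic lifetimes from $O(n_*)$ words per period. Theorem 2 gives a matching lower bound for three or more topics and small $\varepsilon,\delta$. No logarithmic factor separates the two bounds.

The last two terms of (1) are the cost of comparing two word distributions that are observed directly. Thus the hidden topic labels and the drifting proportions together cost only the additive term $V/\sqrt N$. This term does not depend on the size of the changes or on the number of periods. It is unavoidable even when the date of a change is known and one asks only whether one topic or two topics changed.

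The estimator never estimates a topic. It uses part of each document to compute a crude score, which only has to be correlated with the topic proportions. It then counts repeated words in the remaining text. Errors in the scores change which linear combinations of topics are compared, but they do not bias the comparison.

Section 2 reviews earlier work. Section 3 gives the model, the estimator and the theorems. Section 4 discusses limitations. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Change point detection for text

Wang et al. (2018) and Milošević and Perović (2026) test for changes in multinomial frequencies. Such tests respond to changes in proportions as well as in topics. Bose and Mukherjee (2021) target changes in the proportions themselves. Gao et al. (2026) prove local convergence and estimation bounds for smoothly evolving topics. Outside text analysis, changes of a low-rank column space have been tested in factor models (Düker and Pipiras, 2024) and in networks (Brahma et al., 2026). We share with these last two works the use of column spaces. To our knowledge, the optimal dependence of fine-grained detection on vocabulary size and document length has not been determined before.

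### 2.2 Topic estimation and distribution testing

Under anchor-word assumptions, topics can be estimated from $n$ words at the $\ell_1$ rate $\sqrt{V/n}$, up to logarithms, and no faster (Bing et al., 2020; Ke and Wang, 2024). Testing is often cheaper. Chan et al. (2014) found the sample complexity of comparing two distributions, and Diakonikolas et al. (2021) found its dependence on the error probability. Their problem is the case of one topic and two periods.

Cai et al. (2024) test whether a corpus has more than one topic. For two-word documents, Huang et al. (2018) show that this already requires order $V$ samples. Diakonikolas and Kane (2016) show that testing the equality of $D\le V$ distributions at constant separation takes order $V^{2/3}D^{1/3}$ samples. With $n=DN$, that threshold equals $V/\sqrt N$. Our upper bound shows that the same budget suffices to find scores that are sensitive to all topic directions.

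### 2.3 Techniques used in this work

Our statistic is a matrix version of the one in Chan et al. (2014), and has the form of the coincidence matrix of Krippendorff (2004). The use of the cut norm for sparse data follows Guédon and Vershynin (2016). Choosing scores by determinants is related to barycentric spanners (Awerbuch and Kleinberg, 2008). Reading intervals from ranks is familiar from zigzag persistence (Carlsson and de Silva, 2010). The lower bound adapts the paired words of Paninski (2008) and the heavy and light words of Batu et al. (2013) and Diakonikolas and Kane (2016).

## 3. Methodology

### 3.1 Model description

There are $T\ge2$ periods. Each contains $D$ documents of $N\ge2$ tokens, and $n=DN$. Period $t$ has an unknown number $K_t\le K$ of topics. These are probability vectors and form the columns of $\Phi_t\in\mathbb R^{V\times K_t}$. We also write $\Phi_t$ for the set of columns, and put $\Phi_{T+1}=\emptyset$.

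Document $d$ of period $t$ has an unknown probability vector $\theta_{t,d}\in\mathbb R^{K_t}$ of topic proportions. Each token independently draws a topic label from $\theta_{t,d}$ and then a word from that topic. Only the words are observed. Let $\Theta_t$ have rows $\theta_{t,d}^\top$, and let $R_t=\Theta_t^\top\Theta_t/D$.

A *segment* of a topic $\psi$ is a maximal interval $[a,b]$ of periods during which $\psi\in\Phi_t$. Our target is the multiset $\mathcal S$ of all segments. For example, take two topics, three periods, and one change at each of $t=2$ and $t=3$. If the same topic changes twice, then $\mathcal S=\{[1,1],[2,2],[3,3],[1,3]\}$. If each topic changes once, then $\mathcal S=\{[1,1],[2,3],[1,2],[3,3]\}$.

When $K_t\equiv K$, the multiset $\mathcal S$ determines the change indicators of Wang et al. (2025) up to two operations. One is renaming the topics. The other is exchanging the futures of topics that change at the same time. Neither operation affects the law of the data when it is also applied to the proportions, so no finer description of the indicators is identifiable.

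We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_k$ for the $k$th largest singular value, and $\operatorname{dist}_1$ for distance in $\ell_1$.

**Assumption 1** *For some $\kappa,\lambda,\varepsilon\in(0,1]$, the following hold.*

*(A1) $\|\Phi_ty\|_1\ge\kappa\|y\|_1$ for all $t$ and $y$.*

*(A2) $R_t\succeq\lambda I$ for all $t$.*

*(A3) For every segment $[a,b]$, with topic $\psi$, and every $s\in[a,b]$,*
$$\operatorname{dist}_1\big(\psi,\ \operatorname{span}\{(\Phi_s\setminus\{\psi\})\cup\Phi_{b+1}\}\big)\ge\varepsilon .$$

Conditions (A1) and (A2) concern one period at a time. They do not make the topics identifiable, and they do not link the proportions of different periods. If the proportions are drawn from a fixed Dirichlet law, as in latent Dirichlet allocation (Blei et al., 2003) and TOPIC-PYP, then Hoeffding's inequality gives (A2) with probability $1-\delta$ once $D$ exceeds a constant multiple of $\ell$.

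Condition (A3) measures the size of a change. Some condition on spans is needed. If a topic is replaced by a mixture of the old topics, the new documents are still mixtures of the old topics, and the change cannot be told apart from a change in proportions.

### 3.2 The coincidence matrix

Let $X$ be a table of counts whose rows are groups of tokens and whose columns are words. Write $X_v$ for column $v$ and $S_v$ for its sum. Define

$$\mathcal C(X)=\sum_{v:\,S_v\ge2}\frac{X_vX_v^\top-\operatorname{diag}(X_v)}{S_v-1}.$$

This matrix counts pairs of distinct tokens that carry the same word. The denominator limits the influence of frequent words. We always *thin* the tokens before forming a table, that is, we keep each one independently with probability $1/2$.

We also use the following result of Alon and Naor (2006). There are an absolute constant $\rho\in(0,1]$ and a deterministic polynomial-time algorithm which, given a matrix $M$, returns sign vectors $f',f''$ such that $f'^\top Mf''$ is at least $\rho$ times its maximum over all pairs of sign vectors.

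For a symmetric $m\times m$ matrix $G$, define $\mathrm{SELECT}(G)\in\{-1,0,1\}^{m\times K}$ as follows. Start from an empty matrix $Z_0$. For $j=0,\dots,K-1$, the function
$$q_j(f)=\det\big([Z_j,f]^\top G\,[Z_j,f]\big)$$
is a quadratic form in $f$. Apply the Alon–Naor algorithm to its symmetric matrix. Obtain $Z_{j+1}$ by appending whichever of $(f'\pm f'')/2$ has the larger value of $|q_j|$. Return $Z_K$.

### 3.3 Model estimation

Fix $\delta\in(0,1/2]$, and put
$$\ell=\log(T/\delta),\qquad \tau=\sqrt{\ell\min(n,V)}+\ell .$$
The constants $N_0,C_1,C_2$ below depend only on $K,\kappa,\lambda$ and are fixed in Appendix A.3.

**Step 1: Computation of scores.** In each period, choose *test tokens* and give each a score $g\in\{-1,0,1\}^K$.

(a) If $N\ge N_0$, thin the first $\lfloor N/2\rfloor$ tokens of every document and form the document-by-word table $X$. Let $Z=\mathrm{SELECT}(\mathcal C(X))$. The last $\lceil N/2\rceil$ tokens of document $d$ are test tokens, and their score is row $d$ of $Z$.

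(b) If $N<N_0$, toss a fair coin $\iota_d\in\{0,1\}$ for each document. Let $w_d,w_d'$ be its first two words, and let $Z=\mathrm{SELECT}(G)$ with
$$G=D^{-1}\sum_d\iota_d\big(e_{w_d}e_{w'_d}^\top+e_{w'_d}e_{w_d}^\top\big).$$
If $\iota_d=0$, the second token of document $d$ is a test token, and its score is row $w_d$ of $Z$.

**Step 2: Comparison of periods.** For $1\le s<u\le T+1$, thin the test tokens of periods $s$ and $u$. Period $T+1$ has none. Form the table $X$ with rows indexed by $\{s,u\}\times\{-1,0,1\}^K$. Let $F$ have row $(g^\top,0)$ at $(s,g)$ and row $(0,-g^\top)$ at $(u,g)$, and put $H_{s,u}=F^\top\mathcal C(X)F$. Writing $\xi=(x,y)\in\mathbb R^{2K}$, define a $K\times K$ matrix by the Schur complement
$$x^\top W_{s,u}x=\min_{y}\ \xi^\top(H_{s,u}+2C_1\tau I)\,\xi .$$

**Step 3: Recovery of segments.** Let $\nu(W)$ count the eigenvalues of $W$ that exceed $C_2\tau$. For each $s$, start from $W=0$. For $u=s+1,\dots,T+1$, set
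$$\widehat e(s,u-1)=\nu(W+W_{s,u})-\nu(W),$$
and replace $W$ by $W+W_{s,u}$ if this number is positive. The estimate $\widehat{\mathcal S}$ contains $[a,b]$ with multiplicity $\widehat e(a,b)-\widehat e(a-1,b)$, where $\widehat e(0,b)=0$.

If a minimum does not exist or a multiplicity is negative, the output is arbitrary. For fixed $K$, the running time is polynomial in $n$, $V$ and $T$. The procedure uses neither $\varepsilon$ nor the numbers $K_t$.

### 3.4 Sample complexity

**Theorem 1** *There is a constant $C_*=C_*(K,\kappa,\lambda)$ with the following property. If Assumption 1 holds and $n\ge C_*n_*$, with $n_*$ as in (1), then*
$$P(\widehat{\mathcal S}=\mathcal S)\ge1-\delta .$$

The proof is in Appendix A.3. Changes may occur in every period, several topics may change at once, and topics may appear or disappear. The next theorem shows that every term of (1) is needed.

**Theorem 2** *Let $K\ge3$, $\kappa\le1/2$, $\lambda\le1/(5K^2)$, $V\ge12K$, $D\ge K$, and $\varepsilon,\delta\le1/100$. There is a constant $c_*=c_*(K)>0$ with the following property. If $n\le c_*n_*$, then every estimator of $\mathcal S$, randomized or not, errs with probability greater than $\delta$ in some model that satisfies Assumption 1 and has $K_t\equiv K$.*

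The proof is in Appendix A.4. We make two remarks on these theorems.

First, recovering the segments can be much easier than estimating the topics. Estimating even one directly observed distribution to $\ell_1$ accuracy $\varepsilon$ takes order $V/\varepsilon^2$ words, whereas
$$\frac{n_*}{V/\varepsilon^2}=\frac{\varepsilon^2}{\sqrt N}+\Big(\frac{\varepsilon^2\ell}{V}\Big)^{1/3}+\sqrt{\frac{\ell}{V}}+\frac{\ell}{V}.$$
If $\ell=o(V)$, this ratio tends to zero as soon as the documents become long or the changes become small. Any guarantee that relies on $\varepsilon$-accurate topic estimates in each period is then suboptimal. For fixed $\varepsilon$ and $N\to\infty$, we even have $n_*=o(V)$, so most words need not appear in a given period.

Second, the first term of (1) is dominated by the others when $N\ge V^{2/3}$ or $\varepsilon\le V^{-1/4}$. In these regimes, the order of $n_*$ is the same as for a single directly observed topic.

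When single periods contain too little text, they can be pooled. Call $t$ a *change time* if the sets $\Phi_{t-1}$ and $\Phi_t$ differ. Cut the periods into blocks of length $L$, where $L$ divides $T$, and call a block *quiet* if it contains no change time.

**Corollary 3** *Assume (A1) and (A3), and assume (A2) only for the pooled documents of each quiet block. Suppose the change times are at least $4L$ apart from each other and from $1$ and $T$. If $Ln\ge C_*n_*$, then with probability at least $1-\delta$ a polynomial-time estimator returns $\mathcal S$ with each endpoint displaced by at most $2L$.*

The proof is in Appendix A.5.

## 4. Conclusion and Discussion

We have found the sample complexity of fine-grained change point detection, up to constants, for a fixed number $K\ge3$ of well-conditioned and separated topics. It equals the cost of two-sample testing plus $V/\sqrt N$, and it is attained in polynomial time.

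Several questions remain. First, our constants grow at least exponentially in $K$, and we have not evaluated the estimator numerically. Second, the lower bound $V/\sqrt N$ uses proportions with an unknown Dirichlet parameter and at least three topics. This term may be smaller for a known symmetric parameter or for exactly two topics. Last, we make no claim about whether the TOPIC-PYP posterior attains (1).

## Appendix A. Technical Materials

In Appendices A.1–A.3, the positive constants $c$ and $C$ depend at most on $K,\kappa,\lambda$ and may change from line to line.

### A.1 Concentration of the coincidence matrix

Suppose $X$ has mean $\Lambda$, with columns $\Lambda_v$ and column sums $L_v$. Discard the words with $L_v=0$, and put
$$\pi_v=\Lambda_v/L_v,\qquad Q=\sum_{v:\,S_v\ge2}S_v\pi_v\pi_v^\top,\qquad V_2=\#\{v:S_v\ge2\}.$$
Note that $\Lambda^\top f=0$ implies $Qf=0$.

**Lemma 4** *Let $X$ have independent Poisson entries with $\sum_vL_v\le n$, and let $r\ge1$.*

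*(i) For each vector $f$ with entries in $[-1,1]$, conditionally on $(S_v)$ and with probability at least $1-4e^{-r}$,*
$$|f^\top(\mathcal C(X)-Q)f|\le C\Big(\sqrt{r\,f^\top Qf}+\sqrt{rV_2}+r\Big).$$

*(ii) Let $F$ be a fixed matrix with $m\le2K$ columns and entries in $[-1,1]$. With probability at least $1-Ce^{-r}$, the following hold for all $\xi\in\mathbb R^m$, where $f=F\xi$:*
$$|f^\top(\mathcal C(X)-Q)f|\le\tfrac12f^\top Qf+C(\sqrt{rV_2}+r)\|\xi\|^2, \tag{A.1}$$
$$f^\top Qf\ge c\,\frac{\|\Lambda^\top f\|_1^2}{n+V}-Cr\|\xi\|^2. \tag{A.2}$$

**Proof** (i) Given $(S_v)$, the rows of the tokens are independent, and a token of word $v$ has row distribution $\pi_v$. Write the value of $f$ at the $i$th such token as $m_v+\zeta_{v,i}$, where $m_v=f^\top\pi_v$. Each $\zeta_{v,i}$ is centered and lies in an interval of length 2. Word $v$ contributes
$$S_vm_v^2+2m_v\sum_i\zeta_{v,i}+U_v,\qquad U_v=\frac1{S_v-1}\sum_{i\ne j}\zeta_{v,i}\zeta_{v,j},$$
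to $f^\top\mathcal C(X)f$.

The first terms sum to $f^\top Qf$. By Hoeffding's inequality, the sum of the second terms is at most $\sqrt{8r\,f^\top Qf}$ in absolute value, except with probability $2e^{-r}$. The $U_v$ are independent and centered, and
$$|U_v|\le2S_v^{-1}\Big(\sum_i\zeta_{v,i}\Big)^2+8 .$$
Hoeffding's inequality therefore bounds their sub-exponential norms by an absolute constant. Bernstein's inequality gives $|\sum_vU_v|\le C(\sqrt{rV_2}+r)$, except with probability $2e^{-r}$.

(ii) We first show how to pass from one vector to all vectors. Let $P\succeq0$ be a fixed $m\times m$ matrix, let $E$ be a random symmetric matrix, and let $w\ge r$. Suppose each fixed $\xi$ satisfies
$$|\xi^\top E\xi|\le C\big(\|\xi\|\sqrt{r\,\xi^\top P\xi}+w\|\xi\|^2\big)$$
with probability at least $1-4e^{-r}$. The right side is at most $\xi^\top P'\xi/(2m)$, where $P'=P+C'wI$ and $C'$ is large enough. Apply this bound to the vectors $P'^{-1/2}(e_i\pm e_j)$. By polarization, all entries of $P'^{-1/2}EP'^{-1/2}$ are at most $1/(2m)$ in absolute value, so its norm is at most $1/2$. Hence, with probability at least $1-8m^2e^{-r}$,
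$$|\xi^\top E\xi|\le\tfrac12\xi^\top P\xi+\tfrac12C'w\|\xi\|^2\quad\text{for all }\xi. \tag{A.3}$$

Since $\|F\xi\|_\infty\le\sqrt m\|\xi\|$, part (i) and (A.3), applied conditionally on $(S_v)$, give (A.1).

For (A.2), write $S_v$ as a sum of $J_v=\lceil L_v\rceil$ independent Poisson variables $S_{v,j}$ of mean $L_v/J_v\le1$. Then
$$Q\succeq Q':=\sum_{v,j}\mathbf 1\{S_{v,j}\ge2\}\,\pi_v\pi_v^\top .$$
We have $P(S_{v,j}\ge2)\ge(L_v/J_v)^2/(2e)$ and $\sum_vJ_v\le n+V$. By the Cauchy–Schwarz inequality,
$$f^\top(\mathbb EQ')f\ge\sum_v\frac{(f^\top\Lambda_v)^2}{2eJ_v}\ge\frac{\|\Lambda^\top f\|_1^2}{2e(n+V)} .$$
If $\|f\|_\infty\le1$, then $f^\top Q'f$ is a sum of independent variables in $[0,1]$. Bernstein's inequality thus allows us to apply (A.3) with $P=F^\top(\mathbb EQ')F$, $E=F^\top Q'F-P$ and $w=r$. This gives (A.2). ∎

Thinning transfers these bounds to documents of fixed length.

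**Lemma 5** *Suppose independent tokens fall into $q$ batches, and tokens in one batch have the same row and the same word distribution. Any event for the thinned table has probability at most $C_0^q$ times its probability for a table of independent Poisson entries with the same mean. Here $C_0\ge1$ is an absolute constant.*

**Proof** Consider a batch of size $m\ge1$, and let $Y,Y'$ be independent Poisson variables of mean $m/2$. The number of tokens kept is distributed as $Y$ given $Y+Y'=m$. Its probability at $j$, divided by $P(Y=j)$, equals $P(Y'=m-j)/P(Y+Y'=m)$. By Stirling's formula, this ratio is bounded by an absolute constant. Given the numbers of tokens in all batches, the two tables have the same law. ∎

### A.2 The selection of scores

The next lemma requires the noise to be small only relative to the smallest eigenvalue of $\Gamma$. This matters because the condition number of $\Gamma$ need not be bounded when $n\ll V$.

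**Lemma 6** *Let $k\le K$, and let $A\in\mathbb R^{k\times m}$ satisfy $\alpha\|y\|\le\|A^\top y\|_1\le\sqrt K\|y\|$ for all $y$, where $\alpha>0$. Let $\Gamma\succeq\gamma I$ with $\gamma>0$, and let $G$ be symmetric. There are $\eta,c'>0$, depending only on $K$ and $\alpha$, such that if*
$$|f^\top(G-A^\top\Gamma A)f|\le\eta\gamma\quad\text{for all }f\in\{-1,0,1\}^m,$$
*then $Z=\mathrm{SELECT}(G)$ satisfies $\sigma_k(AZ)\ge c'$.*

**Proof** Take $\eta\le1$. Let $\gamma_1\ge\dots\ge\gamma_k$ be the eigenvalues of $\Gamma$, and put $P_j=\gamma_1\cdots\gamma_j$. For $Y\in[-1,1]^{m\times j}$ with $j\le k$, put $\Delta(Y)=\det(Y^\top A^\top\Gamma AY)$.

Each column of $AY$ has norm at most $\sqrt K$, so $\|AY\|\le K$. Hence the $i$th eigenvalue of $Y^\top A^\top\Gamma AY$ is at most $K^2\gamma_i$. By polarization, $|f^\top(G-A^\top\Gamma A)f'|\le2\eta\gamma$ for all sign vectors, and by bilinearity this extends to $[-1,1]^m$. By Weyl's inequality, the $i$th eigenvalues of $Y^\top GY$ and $Y^\top A^\top\Gamma AY$ differ by at most $2K\eta\gamma\le2K\eta\gamma_i$. Therefore
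$$|\det(Y^\top GY)-\Delta(Y)|\le\big\{(K^2+2K\eta)^j-K^{2j}\big\}P_j\le C\eta P_j. \tag{A.4}$$

We prove by induction that $\Delta(Z_j)\ge c_jP_j$ for $j\le k$, where $c_j=(\rho\alpha^2/4)^j$. The case $j=0$ is trivial. Let $j<k$. In the span of the top $j+1$ eigenvectors of $\Gamma$, choose a unit vector $y$ orthogonal to the columns of $\Gamma^{1/2}AZ_j$. Some sign vector $f$ satisfies
$$y^\top\Gamma^{1/2}Af=\|A^\top\Gamma^{1/2}y\|_1\ge\alpha\sqrt{\gamma_{j+1}} .$$
Since $\Delta$ is a squared volume, $\Delta([Z_j,f])\ge\alpha^2c_jP_{j+1}$. By (A.4), $q_j(f)\ge(\alpha^2c_j-C\eta)P_{j+1}$.

The bilinear value attained by the Alon–Naor algorithm equals $q_j((f'+f'')/2)-q_j((f'-f'')/2)$. Hence the appended column has $|q_j|\ge\rho\,q_j(f)/2$. Using (A.4) again, together with $\Delta\ge0$, we obtain
$$\Delta(Z_{j+1})\ge(\rho\alpha^2c_j/2-C\eta)P_{j+1}\ge c_{j+1}P_{j+1}$$
for small enough $\eta$.

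At $j=k$, this says $\det(AZ_k)^2\ge c_k$. Since $\|AZ_k\|\le K$, we get $\sigma_k(AZ_k)\ge\sqrt{c_k}/K^{k-1}$. Appending further columns cannot decrease $\sigma_k$. ∎

### A.3 The proof of Theorem 1

Put $\mu=n^2/(n+V)$. Let $z_i$ and $g_i$ be the topic label and the score of test token $i$, and define
$$B_t=n^{-1}\sum_{\text{test tokens }i\text{ of period }t}e_{z_i}g_i^\top\in\mathbb R^{K_t\times K}.$$
We always have $\|B_t\|\le\sqrt K$. We choose $N_0$ first, then $\beta$, $C_1$ and $C_2$, and finally $C_*\ge1$.

**Step 1: The scores are informative.** We show that for some $\beta=\beta(K,\kappa,\lambda)>0$, each period satisfies
$$\sigma_{K_t}(B_t)\ge\beta \tag{A.5}$$
with probability at least $1-\delta/(2T)$. We drop the index $t$ and write $k=K_t$.

*Long documents.* Let $N\ge N_0$ and $A=\Theta^\top/D$. Since $|\theta_d^\top y|\le\|y\|$, condition (A2) gives, for $y\neq0$,
$$\|y\|\ge\|A^\top y\|_1\ge y^\top Ry/\|y\|\ge\lambda\|y\| .$$
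The table has mean $\Lambda=n_1A^\top\Phi^\top$, where $n_1=D\lfloor N/2\rfloor/2\ge n/6$. Writing $\varphi_v^\top$ for row $v$ of $\Phi$, we have
$$Q=A^\top\Gamma A,\qquad\Gamma=n_1^2\sum_{v:\,S_v\ge2}S_vL_v^{-2}\varphi_v\varphi_v^\top .$$
The matrix $F=\lambda\Theta R^{-1}$ has entries in $[-1,1]$ and satisfies $AF=\lambda I$. Hence $F^\top QF=\lambda^2\Gamma$ and $\Lambda^\top F=n_1\lambda\Phi$.

Apply Lemma 4(ii) to this $F$, and Lemma 4(i) to every $f\in\{-1,0,1\}^D$. Then apply Lemma 5 with the documents as batches. The failure probability is at most $C_0^D(4\cdot3^D+C)e^{-r}$, which is below $\delta/(4T)$ for $r=C(D+\ell)$. For the actual table, $f^\top Qf$ and $V_2$ are at most $n$, and so are $D$ and $\ell$. Thus, by (A1) and (A.2),
$$\max_{f\in\{-1,0,1\}^D}|f^\top(\mathcal C(X)-A^\top\Gamma A)f|\le C\sqrt{n(D+\ell)},\qquad \Gamma\succeq\big(c\mu-C\sqrt{n(D+\ell)}\big)I .$$
The hypothesis $n\ge C_*n_*$ gives
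$$\frac{\sqrt{n(D+\ell)}}{\mu}\le\frac1{\sqrt N}+\frac{V}{n\sqrt N}+\sqrt{\frac\ell n}+\frac{V\sqrt\ell}{n^{3/2}}\le N_0^{-1/2}+3C_*^{-1/2}.$$
For large $N_0$ and $C_*$, Lemma 6 therefore applies with $\gamma=c\mu/2$, and gives $\sigma_k(AZ)\ge c'$.

Given $Z$, the matrix $B$ has mean $(\lceil N/2\rceil/N)AZ$. By Hoeffding's inequality, it is within $C\sqrt{\ell/n}$ of this mean, except with probability $\delta/(4T)$. This proves (A.5) for large $C_*$.

*Short documents.* Let $N<N_0$. Then $D\ge C_*N_0^{-3/2}(V+\ell)$, so $\omega=\sqrt{(V+\ell)/D}$ can be made arbitrarily small by the choice of $C_*$. We have $\mathbb EG=\Phi R\Phi^\top$. Let $z'_d$ be the topic label of the second token of document $d$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/(2T)$, every $f\in\{-1,0,1\}^V$ satisfies
$$|f^\top(G-\Phi R\Phi^\top)f|\le C\omega,\qquad\Big\|\frac1D\sum_d(1-\iota_d)f_{w_d}\,e_{z'_d}-\frac12R\Phi^\top f\Big\|\le C\omega .$$
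By the first bound, Lemma 6 applies with $A=\Phi^\top$, $\Gamma=R$, $\alpha=\kappa$ and $\gamma=\lambda$. It gives $\sigma_k(\Phi^\top Z)\ge c'$. The second bound, applied to the columns of $Z$, then gives $\sigma_k(B)\ge(\lambda c'/2-C\omega)/N$. Since $N<N_0$, this proves (A.5).

**Step 2: The comparisons are accurate.** Condition on the choice of test tokens, their scores and their topic labels. The scores were computed without the test words. Hence the test words are now independent, and each is drawn from its own topic.

For a pair $s<u$, the tokens form at most $2K3^K$ batches, indexed by period, score and topic. The thinned table has total mean at most $n$, has $V_2\le\min(n,V)$, and satisfies
$$\Lambda^\top F\xi=\tfrac n2\,(\Phi_sB_sx-\Phi_uB_uy).$$
The last term is read as zero if $u=T+1$.

Apply Lemmas 4(ii) and 5 with $r=C\ell$, and take a union bound over the at most $T^2$ pairs. For a suitable $C_1$, with probability at least $1-\delta/2$, all pairs and all $\xi$ satisfy
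$$\xi^\top H_{s,u}\xi\ge c\mu\|\Phi_sB_sx-\Phi_uB_uy\|_1^2-C_1\tau\|\xi\|^2, \tag{A.6}$$
$$\xi^\top H_{s,u}\xi\le C_1\tau\|\xi\|^2\quad\text{if }\Phi_sB_sx=\Phi_uB_uy. \tag{A.7}$$
For (A.7) we used that $\Lambda^\top F\xi=0$ implies $QF\xi=0$.

Thus (A.5)–(A.7) all hold with probability at least $1-\delta$. The rest of the proof is deterministic on this event. By (A.6), the matrix $H_{s,u}+2C_1\tau I$ is positive definite, and
$$x^\top W_{s,u}x\ge c\mu\operatorname{dist}_1(\Phi_sB_sx,\operatorname{span}\Phi_u)^2. \tag{A.8}$$

Suppose next that $B_sx$ is supported on topics that also belong to $\Phi_u$. By (A.5), there is a $y$ with $\Phi_uB_uy=\Phi_sB_sx$ and $\|y\|\le\sqrt K\|x\|/\beta$. If $u=T+1$, take $y=0$. Set $C_2=3(K+1)C_1(1+K/\beta^2)$. For such $x$, (A.7) gives
$$x^\top W_{s,u}x\le\frac{C_2\tau}{K+1}\|x\|^2. \tag{A.9}$$

**Step 3: The signal exceeds the threshold.** If $n\ge V$, then $\mu\ge n/2$ and $\tau=\sqrt{V\ell}+\ell$, so $\mu\varepsilon^2/\tau\ge C_*/2$. If $n<V$, then $\mu\ge n^2/(2V)$ and $\tau\le2\sqrt{n\ell}$, so $\mu\varepsilon^2/\tau\ge C_*^{3/2}/4$. With $c$ as in (A.8), we can therefore choose $C_*$ so that
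$$c\mu\varepsilon^2\beta^2/K>C_2\tau. \tag{A.10}$$

**Step 4: The counts are exact.** Fix $s<u$. If the segment of $\psi\in\Phi_s$ that contains $s$ is $[a,b]$, call $b+1$ the *exit time* of $\psi$. Let $\mathcal E$ be the set of topics in $\Phi_s$ with exit time at most $u$. Let $\mathcal U\subseteq\{s+1,\dots,u\}$ contain all their exit times and have at most $K+1$ elements. We claim that
$$\nu(W_{\mathcal U})=|\mathcal E|,\qquad\text{where } W_{\mathcal U}=\sum_{u'\in\mathcal U}W_{s,u'}. \tag{A.11}$$

By (A.5), the subspace $\mathcal L=\{x:(B_sx)_\psi=0\text{ for all }\psi\in\mathcal E\}$ has codimension $|\mathcal E|$. For $x\in\mathcal L$, the bound (A.9) applies to every $u'\in\mathcal U$. Hence $x^\top W_{\mathcal U}x\le C_2\tau\|x\|^2$.

For nonzero $x\in\mathcal L^\perp$, (A.5) gives some $\psi\in\mathcal E$ with $(B_sx)_\psi^2\ge\beta^2\|x\|^2/K$. Let $u'$ be its exit time. By (A3),
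$$\operatorname{dist}_1(\Phi_sB_sx,\operatorname{span}\Phi_{u'})\ge\varepsilon|(B_sx)_\psi| .$$
All summands of $W_{\mathcal U}$ are positive semidefinite, so (A.8) and (A.10) give $x^\top W_{\mathcal U}x>C_2\tau\|x\|^2$. The Courant–Fischer theorem now proves (A.11).

By induction on $u$, (A.11) shows that the algorithm updates $W$ exactly at the exit times, of which there are at most $K$. It also shows that $\widehat e(s,b)$ is the number of segments that start no later than $s$ and end at $b$. Taking differences in $s$ gives $\widehat{\mathcal S}=\mathcal S$. ∎

### A.4 The proof of Theorem 2

Suppose an estimator has error probability at most $\delta$ in all the models in question. We show that $n$ is at least a constant multiple of each term of (1). Reserve $K$ words for point-mass topics. The *cyclic design* lets $\theta_{t,d}$ run through the vertices of the simplex in turn. Since $D\ge K$, it has $R_t\succeq I/(2K)$ and satisfies (A2).

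**Step 1: The last two terms.** We use Theorem 1.2 of Diakonikolas et al. (2021). It concerns two distributions $p,q$ on $V'$ points, with $n$ samples from each. Distinguishing $p=q$ from $\|p-q\|_1\ge2\varepsilon$, with both error probabilities at most $\delta'$, requires
$$n\ge c\Big(\frac{V'^{2/3}\log^{1/3}(1/\delta')}{\varepsilon^{4/3}}+\frac{\sqrt{V'\log(1/\delta')}+\log(1/\delta')}{\varepsilon^2}\Big), \tag{A.12}$$
where $c>0$ is absolute.

Take $V'=\lfloor(V-K)/2\rfloor$, $T'=\lfloor T/2\rfloor$ and $\delta'=4\delta/T'$, and suppose (A.12) fails. The sample space is finite, so the minimax theorem provides priors on the two hypotheses under which every test has error sum at least $\delta'$. Under their equal mixture, the Bayes error is at least $\delta'/2$.

Draw $(p_i,q_i)$, $1\le i\le T'$, independently from this mixture. Place them on one set of $V'$ unreserved words for odd $i$, and on a disjoint such set for even $i$. Let the first topic be $p_i$ in period $2i-1$ and $q_i$ in period $2i$. If $T$ is odd, let it be a reserved point mass in the last period. The other topics are the remaining $K-1$ point masses. Use the cyclic design.

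Condition (A1) holds because the supports are disjoint. For probability vectors and real $x$, we have $|1-x|\le\|p-xq\|_1$, and hence $\|p-q\|_1\le2\|p-xq\|_1$. This gives (A3) for a change from $p_i$ to $q_i$. All other distances in (A3) equal 1.

The corpus can be simulated from $n$ samples of each $p_i$ and $q_i$, and $\mathcal S$ reveals for each $i$ whether $p_i=q_i$. By independence, all $T'$ answers are correct with probability at most
$$(1-2\delta/T')^{T'}\le e^{-2\delta}<1-\delta .$$
This contradiction proves (A.12). Since $V'\ge V/3$ and $\log(1/\delta')\ge\ell/2$, we obtain the last two terms of (1).

In particular, $n\ge cV^{2/3}$. If $D$ is below a constant $D_0(K)$, then $n^2N=n^3/D\ge c^3V^2/D_0$, which also gives the first term. It remains to rule out
$$D\ge D_0(K),\qquad n\le V/(400\sqrt N). \tag{A.13}$$

**Step 2: Hiding the split of a topic.** Assume (A.13). Put $J=\lfloor(V-K)/6\rfloor\ge V/8$, $m=4n$ and $\varrho=(J-m)/m$. Then $\varrho\ge11\sqrt N$.

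Arrange $2J$ words in pairs $(j,x)$, with $1\le j\le J$ and $x=\pm1$. Choose $m$ *heavy* pairs uniformly at random, and call the others *light*. Give a heavy pair mass $\omega_j=1/(2m)$ and a light pair mass $\omega_j=1/\{2(J-m)\}$. Let $h_j$ indicate that pair $j$ is light, and let $\epsilon_j$ be independent fair signs. Define
$$p(j,x)=\omega_j/2,\qquad p^\pm(j,x)=\omega_j(1\pm xh_j\epsilon_j)/2 .$$

Consider at most $2D$ documents of length $N$. Under $P_{\rm plain}$, all words are drawn from $p$. Under $P_{\rm split}$, the words of document $d$ are drawn from $\frac{1+y_d}2p^++\frac{1-y_d}2p^-$, where the $y_d$ are independent and uniform on $[-1,1]$. Both laws are averaged over all these random choices. We claim that
$$d_{\rm TV}(P_{\rm split},P_{\rm plain})\le1/20. \tag{A.14}$$

Let token $i$ have document $d(i)$, pair $j(i)$ and sign $x_i$. The pair labels $j(i)$ have the same law in both cases. Condition on them, and let $S_j$ be the number of tokens in pair $j$. The posterior weight of a heavy set $\mathcal H$ is proportional to $\prod_{j\in\mathcal H}\varrho^{S_j}$.

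Let $U$ be a set of observed pairs, and let $j\in U$. A heavy set that avoids $U$ contains at least $m-2n=m/2$ unobserved pairs. Replacing one of them by $j$ multiplies the weight by $\varrho^{S_j}$ and gives a set that avoids $U\setminus\{j\}$. Each resulting set arises in at most $J-m$ ways. Therefore
$$P(U\text{ light}\mid\text{labels})\le2\varrho^{1-S_j}\,P(U\setminus\{j\}\text{ light}\mid\text{labels}),$$
and by induction,
$$P(U\text{ light}\mid\text{labels})\le\prod_{j\in U}2\varrho^{1-S_j}. \tag{A.15}$$

Given the labels, the signs are uniform under $P_{\rm plain}$. Under $P_{\rm split}$, their density with respect to the uniform law is
$$\mathbb E\Big[\prod_i\big(1+x_i\,y_{d(i)}h_{j(i)}\epsilon_{j(i)}\big)\,\Big|\,\text{labels}\Big].$$
By Parseval's identity, the conditional $\chi^2$ divergence is the sum, over nonempty token sets $I$, of the squared coefficients of $\prod_{i\in I}x_i$.

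By the symmetry of $y_d$ and $\epsilon_j$, a coefficient vanishes unless $I$ has an even number of tokens in every document and in every pair. Such a set has size $2r$ and meets at most $r$ pairs. Each of those pairs has $S_j\ge2$, so $\sum(2S_j-2)\ge\sum S_j\ge2r$ over them. By (A.15), the squared coefficient is at most $(4/\varrho^2)^r$.

A set of size $2r$ that is even in every document is a union of $r$ two-element subsets of documents. There are at most $nN$ such subsets, and hence at most $(nN)^r/r!$ such sets. A fixed set is even in every pair only if its tokens can be matched so that matched tokens share a pair label. This has probability at most $(2r-1)!!\,(2m)^{-r}\le r!\,(4n)^{-r}$. Averaging over the labels gives
$$\mathbb E\chi^2\le\sum_{r\ge1}\frac{(nN)^r}{r!}\cdot\frac{r!}{(4n)^r}\cdot\Big(\frac4{\varrho^2}\Big)^r=\sum_{r\ge1}\Big(\frac N{\varrho^2}\Big)^r\le\frac1{120}.$$
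Since $d_{\rm TV}\le\frac12\sqrt{\mathbb E\chi^2}$, this proves (A.14).

**Step 3: One change or two.** Take three independent copies $(p_i,p_i^+,p_i^-)$, $i=1,2,3$, of this construction, on disjoint sets of unreserved words. Define two random models as follows.

| Model | First three topics, $t=1$ | First three topics, $t=2$ | Law of the proportions |
|---|---|---|---|
| $\mathcal M_1$ | $p_1^+,\ p_1^-,\ p_2$ | $p_1^+,\ p_1^-,\ p_3$ | $\mathrm{Dir}(1,1,2,1,\dots,1)$ |
| $\mathcal M_2$ | $p_1,\ p_2^+,\ p_2^-$ | $p_1,\ p_3^+,\ p_3^-$ | $\mathrm{Dir}(2,1,1,1,\dots,1)$ |

The other $K-3$ topics are reserved point masses. In periods $t\ge3$, both models use the $K$ point masses and the cyclic design. The segment $[1,1]$ occurs once in $\mathcal M_1$ and twice in $\mathcal M_2$.

In either model, every topic has mass at least $1/2$ on words used by no other topic. This gives (A1) and (A3). Both Dirichlet laws satisfy $\mathbb E\theta\theta^\top\succeq I/\{(K+1)(K+2)\}\succeq2\lambda I$. For large $D_0(K)$, condition (A2) therefore holds with probability at least $0.99$. The estimator thus distinguishes $\mathcal M_1$ from $\mathcal M_2$ with error sum at most $0.04$.

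On the other hand, merge the two halves of each split topic. In both models, the merged proportions have law $\mathrm{Dir}(2,2,1,\dots,1)$, and the ratio within the split is uniform and independent of them. A document can be generated by drawing its merged proportions and then taking words from separate reservoirs of $N$ words, one for each merged topic. The reservoirs for the three copies are independent.

Replace $P_{\rm split}$ by $P_{\rm plain}$ for copy 1 in $\mathcal M_1$, and for copies 2 and 3 in $\mathcal M_2$. The two data laws then coincide. By (A.14), the original laws are within total variation distance $3/20$, so every test has error sum at least $17/20$. This contradiction rules out (A.13). ∎

### A.5 The proof of Corollary 3

Treat each block as one period with $Ln$ tokens, and carry out Steps 1 and 2 of the estimator once. With probability at least $1-\delta$, (A.5)–(A.7) hold for all quiet blocks and all pairs of them, including pairs with the empty final period. On this event, Step 3 is exact on every sequence of quiet blocks with at most one change time between consecutive members, because such a sequence inherits (A3).

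For each interior block $j$, run Step 3 on blocks $j-1$ and $j+1$. Flag $j$ unless every returned segment covers both blocks. A block that contains a change time has quiet neighbors with different topic sets, so it is flagged. A quiet block with two quiet neighbors is not flagged.

The indices of blocks that contain change times differ by at least four. Hence the flagged blocks form separate runs, one for each change time, and each run begins within $2L$ periods of its change time. Choose one unflagged block between each two consecutive runs, one before the first run and one after the last. If there are no runs, choose any one block. These blocks are quiet and represent each stretch between change times exactly once. Running Step 3 on them recovers all segments, and dating each change by the start of its run gives the stated accuracy. ∎
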